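# A Short Proof of the Performance Bounds for the Ahrens Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

The Ahrens algorithm samples from a bounded decreasing density on a bounded interval by rejection from a hat made of strips of equal area. Hörmann gave four logarithmic bounds for the area between hat and squeeze and for the number of strips. This note derives all four, with the same constants, from one observation: at height $y$, the region between hat and squeeze is at most $c/y$ wide, where $c$ is the area of a strip. Two of the bounds need the density to be positive at the right endpoint. The other two need $c$ to be at most $e$ times the area of the bounding box of the density. The original statement omits this last condition, but it cannot be dropped, and it holds automatically when there is more than one strip.

*AMS Subject Classification:* 65C10

## 1 Introduction

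A monotone density is easy to sample once it is enclosed between two step functions, which serve as hat and squeeze for the rejection method. Generators of this kind are studied by Devroye [3, Chapter VIII.2] and Ahrens [1]; see also [5, Chapter 5]. Ahrens [2] showed that a single table suffices if all strips of the hat have the same area, and Hörmann [4] proved performance bounds for this choice. The aim of this note is to simplify the proof of Hörmann's main theorem. His proof is the only earlier one I know.

Throughout, $f:[a,b]\to[0,\infty)$ is a non-increasing quasi-density on a bounded interval, with integral $A_f>0$. Given design points $a=p_0<p_1<\dots<p_N=b$, the hat on $[p_{i-1},p_i)$ is $f(p_{i-1})$ and the squeeze is $f(p_i)$. The areas below them are $A_h$ and $A_s$, so $A_s\le A_f\le A_h$. We estimate $A_{h-s}=A_h-A_s$, which controls the rejection constant through $A_h/A_f\le 1+A_{h-s}/A_f$.

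The region between squeeze and hat consists of the rectangles

$$R_i=[p_{i-1},p_i)\times\bigl(f(p_i),\,f(p_{i-1})\bigr].$$

Since $f$ is monotone, no horizontal line meets two of them. This fact goes back to Newton [6], who used it to collect the rectangles in one column. It gives at once the known formula for equidistant points (see [3] and [4, Theorem 1]), which serves as a model for Section 2.

**Theorem 1.** *For equidistant design points,*

$$A_{h-s}=\frac{(b-a)\,(f(a)-f(b))}{N}.\tag{1}$$

*Proof.* At every height in $(f(b),f(a)]$ there is exactly one rectangle, and its width is $(b-a)/N$. ∎

## 2 Equal area rule

Fix a strip area $c>0$. The design points of Ahrens are

$$p_0=a,\qquad p_i=p_{i-1}+\frac{c}{f(p_{i-1})},\tag{2}$$

and $N$ is the first index with $p_N\ge b$. For (2) to be defined, $f$ must be positive at the design points to the left of $b$, and we assume this. Each step has length at least $c/f(a)$, so $N$ is finite.

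The last strip may extend beyond $b$. As in [4], it keeps its full area $c$ and has squeeze zero. Thus $A_h=Nc$, and still $A_s\le A_f$.

Ahrens [2] proved that $A_h-A_f$ can be made arbitrarily small. The following quantitative result is [4, Theorem 2], with its range of validity made explicit.

**Theorem 2 (Hörmann).** *Let $f$ be a non-increasing quasi-density on $[a,b]$, and construct hat and squeeze from (2), with squeeze zero on the last interval. If $f(b)>0$, then*

$$A_{h-s}\le\bigl(\log f(a)-\log f(b)+1\bigr)\,c,\tag{3}$$

$$N\le\frac{A_f}{c}+\log f(a)-\log f(b)+1.\tag{4}$$

*If $c\le e\,(b-a)f(a)$, then, whether or not $f(b)=0$,*

$$A_{h-s}\le\bigl(\log f(a)+\log(b-a)-\log c+2\bigr)\,c,\tag{5}$$

$$N\le\frac{A_f}{c}+\log f(a)+\log(b-a)-\log c+2.\tag{6}$$

*Proof.* The last strip contributes $c$ to $A_{h-s}$. The rest comes from $R_1,\dots,R_{N-1}$, which lie in the box $[a,b]\times[f(b),f(a)]$. The horizontal line at height $y>0$ meets at most one $R_i$, and that rectangle has width $c/f(p_{i-1})\le c/y$. Hence

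$$A_{h-s}\le c+\int_{f(b)}^{f(a)}\min\Bigl(b-a,\ \frac cy\Bigr)\,dy.\tag{7}$$

Bounding the minimum by $c/y$ gives (3).

Put $t=c/(b-a)$. If $t\le f(a)$, then (7) also gives

$$A_{h-s}\le c+\int_0^t(b-a)\,dy+\int_t^{f(a)}\frac cy\,dy=2c+c\log\frac{f(a)}{t},$$

which is (5). If $t>f(a)$, then $N=1$ and $A_{h-s}=c$, so (5) just restates the assumption on $c$.

Finally, $Nc=A_s+A_{h-s}\le A_f+A_{h-s}$ turns (3) into (4) and (5) into (6). ∎

The condition on $c$ is not stated in [4], but it is needed. If $c>e(b-a)f(a)$, then $N=1$ and $A_{h-s}=c$, so (5) is false for every $f$. In that range (6) also fails whenever $A_f/c$ is small enough. For example, with $f=1$ on $[0,1]$ and $c=e^3$, both right-hand sides are negative. On the other hand, $N\ge2$ means $c<(b-a)f(a)$, so the condition holds for every hat with more than one strip.

The proof in [4] works strip by strip. It expresses each area through the ratio $f(p_i)/f(p_{i-1})$, applies $1-x\le-\log x$, and telescopes. On a single rectangle, that inequality is equivalent to our comparison with $\int c\,dy/y$. But a telescoping sum has to stop at a design point. To reach (5), the proof in [4] therefore needs a second argument, which sets aside a further strip and bounds $f$ from below at a point near $b$. An integral can be split at any height, so that argument disappears, along with the ratios and the summation. The bounds (3) and (5) become two evaluations of the one inequality (7), which is valid for all $c>0$ and $f(b)\ge0$.

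The bounds in terms of $N$ in [4, Corollary 3] follow in the same way.

**Corollary 3 (Hörmann).** *Suppose that (2) ends with $p_N=b$ and that the squeeze $f(b)$ is kept on the last interval. Let $k$ be either of the numbers*

$$k_1=\log\frac{f(a)}{f(b)}\quad(\text{if }f(b)>0),\qquad k_2=1+\log\frac{N(b-a)f(a)}{A_f}.$$

*If $N>k$, then*

$$A_{h-s}\le\frac{k\,A_f}{N-k}.\tag{8}$$

*Proof.* Now $R_N$ lies in the box too, so (7) holds without the leading term $c$. Also $t\le f(a)$, because $p_1\le b$. The two evaluations of the integral, together with $c\ge A_f/N$ for the second, give $A_{h-s}\le kc$. Hence $Nc\le A_f+kc$, so $c\le A_f/(N-k)$, and (8) follows. ∎

The shortness of the argument costs nothing in the additive constants of Theorem 2, none of which can be lowered. For constant $f$ we have $A_{h-s}=c$ and $N=\lceil A_f/c\rceil$, which settles this for (3) and (4).

For (5) and (6), take $c=1$ and $[a,b]=[0,1+\varepsilon]$ with $0<\varepsilon<1$. Let $f=1$ on $[0,\varepsilon]$ and $f=\varepsilon$ on the rest of the interval. Then

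$$N=2,\qquad A_{h-s}=2-\varepsilon,\qquad A_f=2\varepsilon,$$

and both sides of (5) and of (6) tend to $2$ as $\varepsilon\to0$.

## 3 Conclusions

Measured along horizontal lines, the two choices of design points differ only in the width of the region between hat and squeeze. For equidistant points the width is $(b-a)/N$. For the equal area rule, with the last strip set aside, it is at most $\min(b-a,c/y)$ at height $y$. Integrating the first width gives Theorem 1, and integrating the second gives Hörmann's bounds under the conditions of Theorem 2.
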